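\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\cN{{\mathcal{N}}}
\def\cc{{\mathfrak{c}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Minimax theorems with sequences]{Minimax theorems under the Simons inequality for sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49J35, 46E15; Secondary 03E15, 91A05}

\begin{document}

\begin{abstract}
Bachir proved a two-function minimax inequality on arbitrary sets, assuming the Simons inequality along all nets. He showed that sequences suffice when the payoff spans a separable space. We prove a minimax theorem that contains both statements and involves only sequences. For Borel functions on analytic spaces, it replaces separability by the absence of one configuration, which we call a hiding set. It is enough, for instance, that the span contain no copy of $\ell^1(\cc)$. For bounded Borel functions, the absence of hiding sets is also necessary if sequences are to suffice in every analytic subgame. As an application, we deduce the existence of a value from the existence of best replies for one player.
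\end{abstract}

\maketitle

{\bf Keywords:} Minimax theorem, Simons inequality, alternative theorem, infsup-convexity, analytic spaces.

\section{Introduction}

Let $f\leq g$ be real functions on a product $X\times Y$ of nonempty sets. We are concerned with the inequality
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq \sup_{y\in Y}\inf_{x\in X}g(x,y), \tag{$\bullet$}
\]
which for $f=g$ is the minimax equality. Given $t\in(0,1)$, one calls $f$ \emph{$t$-convexlike} on $X$ if each function $tf(x_1,\cdot)+(1-t)f(x_2,\cdot)$ majorizes some $f(x_3,\cdot)$. The notion of a $t$-concavelike function on $Y$ is symmetric. The related notions of infsup-convexity and supinf-concavity are recalled in Definition \ref{defconv}.

Extending a theorem of Fan \cite{Fan}, Simons \cite{Si81} proved $(\bullet)$ when $X$ is compact, $f$ is lower semicontinuous and $t$-convexlike on $X$, and $g$ is $t$-concavelike on $Y$. Bachir \cite[Theorem 2]{Ba} removed the topology. He assumed that $f$ is $t$-convexlike on $X$, that each $f(\cdot,y)$ is bounded, that $g$ is supinf-concave on $Y$, and that
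\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq \sup_{y\in Y}\limsup_\alpha f(x_\alpha,y) \tag{$\bullet\bullet$}
\]
for every \emph{net} $(x_\alpha)$ in $X$.

The classical theorems that produce $(\bullet\bullet)$ from the attainment of suprema \cite{Si72,DF,KO} give it only for \emph{sequences}. We call this weaker property the \emph{sequential Simons inequality}. It does not imply $(\bullet)$ in general (Example \ref{exhide}). In \cite[Remark 1 and Corollary 3]{Ba} it is shown to be sufficient when the space
\[
E_f:=\overline{\mathrm{span}}\{f(\cdot,y):y\in Y\}\subset \ell^\infty(X)
\]
is separable. This assumption already excludes the function $\mathbf 1_{\{x\leq y\}}$ on $[0,1]^2$. Our purpose is to find out what really prevents the passage from nets to sequences.

\medskip
\paragraph{\bf A. Minimax theorem with sequences.}
A Cantor set $C\subset Y$ will be called a \emph{hiding set} if there are $a<b$ with the following property: for each nonempty finite $F\subset C$, some sequence $f(x_j,\cdot)$ stays at most $a$ on $F$ and is eventually at least $b$ at every other point of $C$. We prove (Theorem \ref{alt}) that if $f$ is a Borel function on a product of analytic spaces and has no hiding set, then the least value of the right-hand side of $(\bullet\bullet)$ over all nets is attained by a sequence.

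This leads to our main result, Theorem \ref{main}. It is stated for arbitrary sets and needs no boundedness. Both Bachir's theorem and its separable sequential version follow from the special case in which the inequality is tested on a countable subset of $Y$ (Remark \ref{recover}). For Borel functions on analytic spaces, separability of $E_f$ can be replaced by the absence of hiding sets. This covers the case where $E_f$ does not contain $\ell^1(\cc)$, and also all semialgebraic functions, continuous or not.

\medskip
\paragraph{\bf B. Hiding sets are the exact obstruction.}
Let $f$ be bounded and Borel. Theorem \ref{exact} says that sequences can replace nets in all analytic subgames of $f$ if and only if $f$ has no hiding set. From any hiding set it produces a bi-affine function which satisfies the sequential Simons inequality and fails the minimax equality. Example \ref{exomega} shows, without additional axioms, that neither joint measurability nor analyticity can be omitted.

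\medskip
The closest earlier results, besides \cite{Ba}, concern pointwise separable families of functions. For these, the passage from nets to sequences is governed by the theorems of Rosenthal \cite{Ro77} and of Bourgain, Fremlin and Talagrand \cite{BFT}, and the uniform law of large numbers was characterized by van Handel \cite{vH}. The idea of combining sequential approximation with the Simons inequality is due to Godefroy \cite{Go}. Analyticity and copies of $\ell^1(\cc)$ have been used in the study of James boundaries \cite{CFOT,GH}. In our setting the family $\{f(x,\cdot):x\in X\}$ need not be pointwise separable, and the main work is to reduce the problem to a countable subfamily.

Characterizations by a forbidden subgame go back to Hanneke, Livni and Moran \cite{HLM} and Holzman \cite{Ho}. Holzman proved that all subgames of a win-lose game have a value exactly when none of them is the larger number game. That game is allowed here, since we ask for a value only where the sequential Simons inequality holds.

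\medskip
Section \ref{S2} contains the definitions and a description of hiding sets in terms of measures. The alternative theorem is proved in Section \ref{S3}, and the minimax theorems in Section \ref{S4}. Section \ref{S5} gives applications to best replies and to pointwise limits.

\section{Generalized convexity and hiding sets}\label{S2}

We write $\Delta(X)$ for the set of finitely supported probabilities on $X$. We extend $f$ to $\Delta(X)\times\Delta(Y)$ by $f(p,q)=\sum_{x,y}p(x)q(y)f(x,y)$, identifying points with Dirac measures. The letter $F$ always denotes a nonempty finite set. The following notions come from Stefanescu \cite{St} and Ruiz Gal\'an \cite{RG}.

\begin{definition}\label{defconv}
The function $f$ is infsup-convex on $X$ if
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)=\inf_{p\in\Delta(X)}\sup_{y\in Y}f(p,y).
\]
It is finitely infsup-convex on $X$ if its restriction to $X\times F$ is infsup-convex for every $F\subset Y$. It is supinf-concave on $Y$ if
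\[
\sup_{y\in Y}\inf_{x\in X}f(x,y)=\sup_{q\in\Delta(Y)}\inf_{x\in X}f(x,q).
\]
\end{definition}

Every $t$-convexlike function is finitely infsup-convex. Indeed, let $M$ be the set of vectors of $\R^F$ that majorize some $f(x,\cdot)|_F$. Then $tM+(1-t)M\subset M$, so $\overline M$ is convex and contains every $f(p,\cdot)|_F$.

For any $f$ and any $F\subset Y$ we have the familiar identity
\begin{equation}\label{finite}
\inf_{p\in\Delta(X)}\max_{y\in F}f(p,y)=\sup_{q\in\Delta(F)}\inf_{x\in X}f(x,q).
\end{equation}
The inequality $\geq$ is clear. If the left-hand side is a real number $r$, separating the convex set $\{f(p,\cdot)|_F:p\in\Delta(X)\}$ from $(-\infty,r)^F$ gives $q\in\Delta(F)$ with $f(\cdot,q)\geq r$.

Put
\[
\nu(f):=\sup_{F\subset Y}\inf_{x\in X}\max_{y\in F}f(x,y),\qquad
\sigma(f):=\inf_{(x_n)\in X^{\N}}\sup_{y\in Y}\limsup_n f(x_n,y).
\]
Then
\begin{equation}\label{nets}
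\nu(f)=\min_{\text{nets }(x_\alpha)}\ \sup_{y\in Y}\limsup_\alpha f(x_\alpha,y)\ \leq\ \sigma(f)\ \leq\ \inf_{x\in X}\sup_{y\in Y}f(x,y).
\end{equation}
Indeed, every net gives at least $\nu(f)$, because upper limits commute with finite maxima. If $\nu(f)<+\infty$, we obtain an optimal net by choosing, for each pair $(F,c)$ with $c>\nu(f)$, a point $x$ such that $f(x,\cdot)<c$ on $F$. Thus $(\bullet\bullet)$ for nets means $\inf\sup f=\nu(f)$, and the sequential Simons inequality means $\inf\sup f=\sigma(f)$.

A \emph{Cantor set} is a homeomorphic copy of $\{0,1\}^{\N}$.

\begin{definition}\label{defhide}
Let $Y$ be a topological space. A Cantor set $C\subset Y$ is a hiding set for $f$, at levels $a<b$, if for every $F\subset C$ there is a sequence $(x_j)$ in $X$ such that

$(i)$ $f(x_j,y)\leq a$ for all $y\in F$ and all $j$;

$(ii)$ for each $y\in C\setminus F$, we have $f(x_j,y)\geq b$ for all large $j$.
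\end{definition}

A Cantor subset of a hiding set is a hiding set. If $f$ has no hiding set, then neither has any restriction of $f$. The same is true of $\psi\circ f$ when $\psi:\R\to\R$ is continuous and nondecreasing: levels $a<b$ for $\psi\circ f$ would give the levels $\max\{\psi\leq a\}<\min\{\psi\geq b\}$ for $f$.

We say that $F$ is \emph{shattered} at levels $a<b$ if for each $G\subset F$ some $f(x,\cdot)$ is at most $a$ on $G$ and at least $b$ on $F\setminus G$.

\begin{proposition}\label{suff}
The function $f$ has no hiding set in either of the following cases.

$(i)$ For all $a<b$, the sets shattered at levels $a<b$ have bounded cardinality.

$(ii)$ Each $f(\cdot,y)$ is bounded and $E_f$ contains no isomorphic copy of $\ell^1(\cc)$.
\end{proposition}

\begin{proof}
Every finite subset of a hiding set $C$ is shattered, which proves $(i)$. For $(ii)$ we use the computation of Rosenthal \cite{Ro74}. Given distinct $y_1,\dots,y_n\in C$ and real numbers $c_i$, shattering provides $x,x'$ with
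\[
\sum_i c_i\big(f(x,y_i)-f(x',y_i)\big)\geq (b-a)\sum_i|c_i|.
\]
Hence $\|\sum_i c_if(\cdot,y_i)\|_\infty\geq\frac{b-a}{2}\sum_i|c_i|$. Since $\cc$ has uncountable cofinality, $\{f(\cdot,y):y\in C\}$ has a bounded subfamily of cardinality $\cc$. This subfamily is equivalent to the basis of $\ell^1(\cc)$.
\end{proof}

Condition $(i)$ holds when $f$ is semialgebraic, since semialgebraic families of sets have finite Vapnik--Chervonenkis dimension. It also holds when $Y\subset\R$ and the functions $f(x,\cdot)$ have uniformly bounded variation.

\medskip
Let $\cN=\N^{\N}$. An \emph{analytic space} is a metrizable continuous image of $\cN$. All Polish spaces below are nonempty. We use the following standard results, for which we refer to \cite{Ke}. Analytic sets are universally measurable, and in Polish spaces they have the Baire property. An analytic subset of a product has a universally measurable and Baire measurable selection (Jankov--von Neumann). A subset of a product of Polish spaces with the Baire property is comeager if and only if comeager many of its sections are comeager (Kuratowski--Ulam). We also need three further theorems.

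\medskip
\noindent{\bf Fact 1} (\cite{Ro77}, \cite[Theorem 3F]{BFT}). Let $K$ be a pointwise compact set of functions of the first Baire class on a Polish space. Then $K$ is sequentially compact, and each point in the closure of a subset of $K$ is the limit of a sequence from that subset.

\medskip
\noindent{\bf Fact 2} (Mycielski; \cite[19.1]{Ke}, \cite{My}). Let $Z$ be Polish and $G_n\subset Z^n$ for $n\geq2$. Assume either that $Z$ has no isolated point and every $G_n$ is comeager, or that $\mu^n(G_n)=1$ for all $n$, where $\mu$ is an atomless Borel probability on $Z$. Then there is a Cantor set $C\subset Z$ such that every $n$-tuple of distinct points of $C$ belongs to $G_n$, for all $n\geq 2$.

\medskip
\noindent{\bf Fact 3} (Talagrand \cite{Ta}; see also \cite[465M]{Fr}). Let $\mathcal H$ be a uniformly bounded family of measurable functions on a complete probability space $(Y,\mu)$. Then one of the following holds.

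$(a)$ For $\mu^{\N}$-almost every $(y_i)$, we have $\sup_{h\in\mathcal H}\big|\frac1n\sum_{i=1}^nh(y_i)-\int h\,d\mu\big|\to0$.

$(b)$ There are $\alpha<\beta$ and a set $A$ of positive measure such that, for each $n$, the set of $(u,v)\in A^n\times A^n$ for which some $h\in\mathcal H$ satisfies $h(u_i)\geq\beta$ and $h(v_i)\leq\alpha$ for all $i$ has outer measure $\mu(A)^{2n}$.

\medskip
In the rest of this section, $X$ and $Y$ are analytic spaces and $f$ is bounded and Borel. The first lemma adapts the Cantor scheme of \cite{Ro77,BFT}.

\begin{lemma}\label{ros}
Suppose that $f$ has no hiding set, and let $D\subset X$ be countable. Then every sequence in $\{f(x,\cdot):x\in D\}$ has a pointwise convergent subsequence. Moreover, every function in the pointwise closure of this set is the limit of a sequence from it.
\end{lemma}

\begin{proof}
By refining the topology of $\cN$, we find a Polish space $Z$ and a continuous surjection $\pi:Z\to Y$ such that the functions $\phi_x=f(x,\pi(\cdot))$, $x\in D$, are continuous \cite[13.11]{Ke}. By Fact 1, it suffices to show that every $u$ in their pointwise closure is of the first Baire class.

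Suppose that $u$ is not. By Baire's characterization \cite[24.15]{Ke} and the category theorem, there are $a<b$ and a nonempty closed set $L\subset Z$ in which both $\{u<a\}$ and $\{u>b\}$ are dense. In particular, $L$ has no isolated point. Let $V_1,\dots,V_r$ be nonempty open subsets of $L$ and let $I\subset\{1,\dots,r\}$. Approximating $u$ at one suitable point of each $V_i$, we find $x\in D$ and nonempty open sets $V_i'\subset V_i$ such that $\phi_x<a$ on $V_i'$ for $i\in I$ and $\phi_x>b$ on $V_i'$ for $i\notin I$.

Applying this finitely many times at each level, we construct nonempty open sets $V_s\subset L$, $s\in\{0,1\}^{<\N}$, with the following properties. The closures of $V_{s0}$ and $V_{s1}$ are disjoint, lie in $V_s$, and have diameter at most $2^{-|s|}$. For each $j$ and each $I\subset\{0,1\}^j$, there is $x_{j,I}\in D$ such that $\phi_{x_{j,I}}<a$ on $V_s$ for $s\in I$ and $\phi_{x_{j,I}}>b$ on $V_s$ for $s\in\{0,1\}^j\setminus I$.

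Let $K$ be the resulting Cantor set. The functions $\phi_x$ separate its points, so $\pi$ is injective on $K$ and $\pi(K)$ is a Cantor set. Given $F\subset K$, put $I_j=\{s\in\{0,1\}^j:V_s\cap F\neq\emptyset\}$. The sequence $(x_{j,I_j})_j$ satisfies Definition \ref{defhide} for $\pi(F)$. So $\pi(K)$ is a hiding set, a contradiction.
\end{proof}

\begin{lemma}\label{meas}
Let $\mu$ be a Borel probability on $Y$, let $A$ be a Borel set with $\mu(A)>0$, and let $a<b$. Suppose that for every $n$, for $\mu^n$-almost every $u\in A^n$ and for every $\varepsilon>0$, there is $x\in X$ such that
\begin{equation}\label{small}
\max_{i\leq n}f(x,u_i)\leq a\quad\text{and}\quad \mu\{y\in A:f(x,y)<b\}<\varepsilon .
\end{equation}
Then $f$ has a hiding set.
\end{lemma}

\begin{proof}
After shrinking $A$ and normalizing $\mu|_A$, we may assume that $A$ is compact and $\mu(A)=1$. The case $n=1$ shows that $\mu$ has no atom.

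Condition \eqref{small} is Borel in $(u,x)$. By measurable selection, there are a Borel set $A_n\subset A^n$ of full measure and Borel maps $\xi_{n,j}:A_n\to X$ such that $x=\xi_{n,j}(u)$ satisfies \eqref{small} with $\varepsilon=2^{-j}$. By the Borel--Cantelli lemma and Fubini's theorem, the set
\[
G_{n+1}=\{(u,y)\in A_n\times A: f(\xi_{n,j}(u),y)\geq b\text{ for all large }j\}
\]
has full measure. The Cantor set given by Fact 2 is a hiding set: for $F=\{u_1,\dots,u_n\}$, take $x_j=\xi_{n,j}(u)$.
\end{proof}

The next proposition says that there is no hiding set exactly when the maximizing player loses nothing by using finitely supported strategies.

\begin{proposition}\label{discrete}
The following assertions are equivalent.

$(a)$ The function $f$ has no hiding set.

$(b)$ For every Borel probability $\mu$ on $Y$, every Borel set $P$ with $\mu(P)=1$ and every $\gamma>0$, there is $q\in\Delta(P)$ such that
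\[
f(x,q)\geq\int f(x,y)\,d\mu(y)-\gamma\quad\text{for all }x\in X.
\]
\end{proposition}

\begin{proof}
$(b)\Rightarrow(a)$. Let $C$ be a hiding set at levels $a<b$, and let $\mu$ be an atomless probability on $C$. Given $q\in\Delta(C)$, take the sequence $(x_j)$ associated with its support. Then $f(x_j,q)\leq a$, while $\liminf_j\int f(x_j,\cdot)\,d\mu\geq b$ by Fatou's lemma. So $(b)$ fails for $P=C$ and $\gamma<b-a$.

$(a)\Rightarrow(b)$. By Lemma \ref{ros} and dominated convergence, the closure $\Phi$ of $\{f(x,\cdot):x\in X\}$ in $L^1(\mu)$ is compact. Fix a bounded Borel function $\phi$ representing an element of $\Phi$. The sets
\[
X_j=\{x\in X:\|f(x,\cdot)-\phi\|_{L^1(\mu)}<1/j\},\qquad j\geq1,
\]
are nonempty, Borel and decreasing. Let $\mathcal H$ consist of the functions
\[
h_{\mathbf x}(y)=\liminf_j\,\big(\phi(y)-f(x_j,y)\big)^+,\qquad \mathbf x=(x_j)\in\prod_jX_j .
\]
They are nonnegative and uniformly bounded, and $h_{\mathbf x}(y)$ is Borel in $(\mathbf x,y)$. By Fatou's lemma, each has integral $0$.

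Suppose that case $(b)$ of Fact 3 occurs for $\mathcal H$. We may take $A$ Borel, and necessarily $\beta>\alpha\geq0$. The set of $u\in A^n$ such that $\min_ih_{\mathbf x}(u_i)\geq\beta$ for some $\mathbf x$ is analytic, hence measurable, so it contains almost every point of $A^n$. Shrink $A$, keeping positive measure, so that $r\leq\phi\leq r+\beta/4$ on $A$ for some $r$. For $u$ and $\mathbf x$ as above and for large $j$,
\[
\max_if(x_j,u_i)\leq r-\frac\beta2,\qquad
\mu\Big\{y\in A:f(x_j,y)<r-\frac\beta4\Big\}\leq\frac{4}{\beta j}.
\]
Lemma \ref{meas} then gives a hiding set. Therefore case $(a)$ of Fact 3 occurs.

Consider the bounded, universally measurable functions
\[
T_{n,j}(y_1,\dots,y_n)=\sup_{x\in X_j}\frac1n\sum_{i=1}^n\big(\phi(y_i)-f(x,y_i)\big)^+ .
\]
They decrease with $j$, and
\[
\lim_jT_{n,j}(y_1,\dots,y_n)\leq\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^nh(y_i).
\]
To see this, choose $x_j\in X_j$ within $1/j$ of the supremum, and pass to a subsequence along which the $n$ values $f(x_j,y_i)$ converge. The subsequence still belongs to $\prod_jX_j$.

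Dominated convergence now yields $\lim_n\lim_j\int T_{n,j}\,d\mu^n=0$. Fix $n$ and $j=j(\phi)>3/\gamma$ with $\int T_{n,j}\,d\mu^n<\gamma/3$. Cut an independent sample $(y_i)$ of law $\mu$ into blocks of length $n$. By subadditivity of the supremum and the strong law of large numbers, almost surely we have, for all large $N$,
\[
T_{N,j}(y_1,\dots,y_N)<\frac\gamma3\quad\text{and}\quad \frac1N\sum_{i=1}^N\phi(y_i)>\int\phi\,d\mu-\frac\gamma3 .
\]
For such $N$,
\begin{equation}\label{lln}
\frac1N\sum_{i=1}^Nf(x,y_i)\geq\int\phi\,d\mu-\frac{2\gamma}3\geq\int f(x,\cdot)\,d\mu-\gamma\quad\text{for all }x\in X_j .
\end{equation}
Finitely many of the open balls with centre $\phi$ and radius $1/j(\phi)$ cover $\Phi$. Hence there are a sample in $P$ and an integer $N$ for which \eqref{lln} holds for all these balls at once. Take $q=\frac1N\sum_{i\leq N}\delta_{y_i}$.
\end{proof}

\section{An alternative theorem}\label{S3}

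We show in this section that $\sigma(f)=\nu(f)$ unless there is a hiding set. To reduce the problem to a countable subset of $X$ we need a lemma on Baire category. It serves only as a tool, and we claim no priority for it. Its proof is a forcing argument written without generic extensions. The counting of types follows the method of Harrington and Shelah \cite{HS} and of Stern \cite{Ste}, and the tree of stationary sets imitates a generic ultrapower. A related statement on cardinal invariants, under large cardinal assumptions, is \cite[Theorem 76]{Gu}.

Recall that a family of countable subsets of a set $P$ is a \emph{club} if it is cofinal under inclusion and closed under unions of increasing sequences. A family is \emph{stationary} if it meets every club. Countable intersections of clubs are clubs. By the pressing down lemma, a choice function on a stationary family is constant on a stationary subfamily. See \cite[Chapter 8]{Je}; both statements are trivial when $P$ is countable.

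\begin{lemma}\label{cat}
Let $X,Y$ be analytic spaces and let $R\subset X\times Y$ be Borel. Suppose that for every Polish space $Z$ and every continuous $h:Z\to X$, there is $y\in Y$ such that $\{z:(h(z),y)\in R\}$ is meager. Then there are a Polish space $W$ and a continuous $k:W\to Y$ such that $\{w:(x,k(w))\in R\}$ is meager for every $x\in X$.
\end{lemma}

\begin{proof}
Pulling $R$ back by continuous surjections, we may assume that $X=Y=\cN$. For a finite sequence $u$ of integers, let $N_u\subset\cN$ be the set of its infinite extensions. Two finite sequences are \emph{compatible} if one extends the other.

By a \emph{tree} we mean a nonempty set $P$ of finite sequences
\[
s=((e_0,n_0),\dots,(e_{r-1},n_{r-1})),
\]
with arbitrary $e_i$ and with $n_i\in\N$, which is closed under initial segments and has no maximal element. The \emph{label} of $s$ is $\ell(s)=(n_0,\dots,n_{r-1})$. We write $s'\succeq s$ if $s'$ belongs to the tree and extends or equals $s$. If $P$ is countable, its infinite branches form a Polish space $[P]$. The sets $[P]_s$ of branches through $s$ are nonempty and form a base, and the labels define a continuous map $\ell:[P]\to\cN$.

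The Borel subsets of $\cN^2$ are generated from the rectangles $N_u\times N_v$ by the operation $(E_n)\mapsto\cN^2\setminus\bigcup_nE_n$. We can therefore give each Borel set an ordinal rank, the rectangles having rank $1$, and fix for every other Borel set $E$ a representation $E=\cN^2\setminus\bigcup_nE_n$ by sets of smaller rank.

For trees $P,Q$ and nodes $s\in P$, $t\in Q$, we define a relation $(s,t)\Vdash E$ by induction on the rank.
\begin{itemize}
\item $(s,t)\Vdash N_u\times N_v$ if $\ell(s')$ is compatible with $u$ for all $s'\succeq s$, and $\ell(t')$ is compatible with $v$ for all $t'\succeq t$.
\item For other $E$, $(s,t)\Vdash E$ if there are no $n$, $s'\succeq s$ and $t'\succeq t$ with $(s',t')\Vdash E_n$.
\end{itemize}
This relation is preserved when $s$ and $t$ are extended. We write $P\perp Q$ if no pair $(s,t)\in P\times Q$ satisfies $(s,t)\Vdash R$.

\medskip
{\bf Step 1.} \emph{There is a tree $U$ such that, for all trees $P$ and $Q$, $U\perp Q$ implies $P\perp Q$.}

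Define, by induction on the ordinal $\xi$,
\[
\tau_\xi(P,s)=\Big(\ell(s),\ \big\{(\eta,\tau_\eta(P,s')):\eta<\xi,\ s'\succeq s\big\}\Big).
\]
If $E$ has rank $\xi$, then for given $Q$ and $t$ the truth of $(s,t)\Vdash E$ depends only on $\tau_\xi(P,s)$. For $\xi=1$ this holds because $\tau_1$ records the labels of all extensions of $s$. For $\xi>1$ it follows by induction, because $\tau_\xi$ records the values of $\tau_\eta$ on these extensions whenever $\eta$ is the rank of some $E_n$.

By induction again, the possible values of $\tau_\xi$, over all trees, form a set. Let $\xi$ be the rank of $R$. For each value of $\tau_\xi$ taken at a nonempty node, choose one tree with such a node. Rename the entries $e_i$ so that the chosen trees share only the empty sequence, and let $U$ be their union. This does not change $\tau_\xi$ at nonempty nodes. If $(s,t)\Vdash R$ with $s\in P$, we may take $s$ nonempty and then replace it by a node of $U$ with the same value of $\tau_\xi$. This proves Step 1.

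\medskip
{\bf Step 2.} \emph{Let $P$ be a tree, and let a point $y_S\in\cN$ be given for each countable tree $S\subset P$. For Borel $E$, put $E^S=\{z\in[S]:(\ell(z),y_S)\in E\}$. There is a tree $Q$ such that $P\perp Q$ if and only if $\{S:R^S\text{ is nonmeager in }[S]\}$ is nonstationary.}

The countable trees $S\subset P$ form a club $\mathcal C$, and so do those containing a given node. Let $Q$ consist of the sequences
\[
t=((\Sigma_0,n_0),\dots,(\Sigma_{r-1},n_{r-1}))
\]
such that $\mathcal C\supset\Sigma_0\supset\dots\supset\Sigma_{r-1}$ are stationary and $y_S(i)=n_i$ for all $S\in\Sigma_i$. Put $\Sigma(t)=\Sigma_{r-1}$ and $\Sigma(\emptyset)=\mathcal C$. Thus $y_S$ extends $\ell(t)$ for $S\in\Sigma(t)$. A countable union of nonstationary sets is nonstationary. Hence, for each stationary $\Sigma\subset\Sigma(t)$, there are arbitrarily long $t'\succeq t$ with $\Sigma(t')\subset\Sigma$. In particular, $Q$ is a tree.

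Let $\Gamma(s,E)$ be the set of $S\in\mathcal C$ such that $s\in S$ and $E^S$ is comeager in $[S]_s$. We claim that
\begin{equation}\label{los}
(s,t)\Vdash E\quad\Longleftrightarrow\quad \Sigma(t)\setminus\Gamma(s,E)\text{ is nonstationary}.
\end{equation}

First let $E=N_u\times N_v$, and suppose that $(s,t)\Vdash E$. Then $\ell([S]_s)\subset N_u$ whenever $s\in S$. The set of $S\in\Sigma(t)$ with $y_S\notin N_v$ is nonstationary, since otherwise some extension of $t$ would have a label incompatible with $v$. This gives the right-hand side. Conversely, if some $s'\succeq s$ has a label incompatible with $u$, then no $S$ containing $s'$ lies in $\Gamma(s,E)$. If some $t'\succeq t$ has a label incompatible with $v$, then $\Sigma(t')$ is disjoint from $\Gamma(s,E)$. In both cases the right-hand side fails.

Now let $E=\cN^2\setminus\bigcup_nE_n$, and assume \eqref{los} for the sets $E_n$. If $(s,t)\not\Vdash E$, then $(s',t')\Vdash E_n$ for some $n$, $s'\succeq s$ and $t'\succeq t$. So $\Sigma(t')\cap\Gamma(s',E_n)$ is a stationary subset of $\Sigma(t)\setminus\Gamma(s,E)$.

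Conversely, suppose that $\Sigma(t)\setminus\Gamma(s,E)$ is stationary. For each $S$ in this set that contains $s$, some $E_n^S$ is nonmeager in $[S]_s$. By the Baire property, $S\in\Gamma(s',E_n)$ for some $s'\succeq s$ in $S$. By pressing down, the same $s'$ and $n$ work on a stationary subset $\Sigma$. Choose $t'\succeq t$ with $\Sigma(t')\subset\Sigma$. Then $(s',t')\Vdash E_n$, so $(s,t)\not\Vdash E$. This proves \eqref{los}.

By \eqref{los}, $P\perp Q$ fails exactly when some $\Gamma(s,R)$ is stationary. By the Baire property and pressing down, this happens exactly when $R^S$ is nonmeager for stationarily many $S$. This proves Step 2. The definition of $\Vdash$ treats the two coordinates alike, so Step 2 also holds with their roles exchanged.

\medskip
{\bf Step 3.} For each countable tree $S\subset U$, the hypothesis provides $y_S$ such that $R^S$ is meager. Step 2 gives a tree $Q$ with $U\perp Q$. By Step 1, $P\perp Q$ for every tree $P$.

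Suppose that for every countable tree $S\subset Q$ there is $x_S$ such that $\{w\in[S]:(x_S,\ell(w))\in R\}$ is nonmeager. Step 2, with the coordinates exchanged, then gives a tree $P$ for which $P\perp Q$ fails, a contradiction. So for some $S$ there is no such point, and we take $W=[S]$ and $k=\ell$.
\end{proof}

\begin{theorem}\label{alt}
Let $X,Y$ be analytic spaces and let $f:X\times Y\to\R$ be Borel. Then at least one of the following holds.

$A_1)$ There is a sequence $(x_n)$ in $X$ with $\sup_{y\in Y}\limsup_nf(x_n,y)=\nu(f)$.

$A_2)$ The function $f$ has a hiding set.
\end{theorem}

\begin{proof}
Assume that $f$ has no hiding set. Replacing $f$ by $\arctan f$, we may assume that $f$ is bounded. Fix $m\geq1$ and $c>\nu(f)$, and choose $a,b$ with $\nu(f)<a<b<c$. For $\mathbf y\in Y^m$, put $f_m(x,\mathbf y)=\max_{i\leq m}f(x,y_i)$.

\medskip
{\bf Step 1.} \emph{There are a Polish space $Z$ and a continuous $h:Z\to X$ such that $\{z:f_m(h(z),\mathbf y)<b\}$ is nonmeager for every $\mathbf y\in Y^m$.}

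Suppose not. By Lemma \ref{cat}, there are a Polish space $W$ and a continuous map $k=(k_1,\dots,k_m):W\to Y^m$ such that
\begin{equation}\label{meager}
\{w\in W:f_m(x,k(w))<b\}\text{ is meager for every }x\in X.
\end{equation}
Since $a>\nu(f)$, for every $\mathbf w\in W^n$ there is $x$ with $f_m(x,k(w_j))<a$ for all $j\leq n$. Together with \eqref{meager}, this shows that $W$ has no isolated point. Choose $x=\xi_n(\mathbf w)$ in a Baire measurable way. The set
\[
G_{n+1}=\{(\mathbf w,w')\in W^n\times W:f_m(\xi_n(\mathbf w),k(w'))\geq b\}
\]
has the Baire property. It is comeager by \eqref{meager} and the Kuratowski--Ulam theorem. Let $C\subset W$ be the Cantor set given by Fact 2, and let $\lambda$ be an atomless probability on $C$. The probability $\mu=\frac1m\sum_i\lambda\circ k_i^{-1}$ is carried by the compact set $P=\bigcup_ik_i(C)$.

Given $F\subset P$, choose distinct $w_1,\dots,w_n\in C$ such that $F\subset\{k_i(w_j):i\leq m,\ j\leq n\}$, and put $x=\xi_n(\mathbf w)$. For every other $w'\in C$, there is $i$ with $f(x,k_i(w'))\geq b$. Therefore
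\[
f(x,\cdot)<a\text{ on }F\qquad\text{and}\qquad\mu\{y:f(x,y)\geq b\}\geq1/m .
\]
Let $\psi$ be continuous and nondecreasing, equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$. We have just shown that $\psi\circ f$ fails condition $(b)$ of Proposition \ref{discrete} for $\gamma<1/m$. But $\psi\circ f$ has no hiding set, a contradiction.

\medskip
{\bf Step 2.} \emph{There is a countable set $D_{m,c}\subset X$ such that for each $\mathbf y\in Y^m$, some $x\in D_{m,c}$ satisfies $f_m(x,\mathbf y)<c$.}

Let $O$ range over a countable base of nonempty open subsets of $Z$. Let $Y_O$ be the set of $\mathbf y\in Y^m$ such that $\{z:f_m(h(z),\mathbf y)<b\}$ is comeager in $O$. These sets are Borel in $Y^m$ by \cite[16.1]{Ke}, and they cover $Y^m$ by Step 1. So it suffices to find a countable set that works for a given $Y_O$. Suppose that there is none.

Identify subsets of $\N$ with points of $\{0,1\}^{\N}$. Let $H$ be the set of pairs $((z_n),I)\in O^{\N}\times\{0,1\}^{\N}$ for which some $\mathbf y\in Y_O$ satisfies
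\begin{equation}\label{split}
f_m(h(z_n),\mathbf y)\geq c\quad(n\in I),\qquad f_m(h(z_n),\mathbf y)<b\quad(n\notin I).
\end{equation}
The set $H$ is analytic. Fix an infinite and coinfinite set $I$, and fix $(z_n)_{n\in I}$. By our supposition, some $\mathbf y\in Y_O$ satisfies the first half of \eqref{split}. By the definition of $Y_O$, this $\mathbf y$ satisfies the second half for comeager many $(z_n)_{n\notin I}$. Two applications of the Kuratowski--Ulam theorem show that $H$ is comeager. A third gives a sequence $(z_n)$ such that $((z_n),I)\in H$ for comeager many $I$.

By Lemma \ref{ros}, there is an infinite set $M\subset\N$ such that $(f(h(z_n),\cdot))_{n\in M}$ converges pointwise on $Y$. Then $(f_m(h(z_n),\mathbf y))_{n\in M}$ converges for every $\mathbf y$. For comeager many $I$, both $M\cap I$ and $M\setminus I$ are infinite. For such an $I$ with $((z_n),I)\in H$, condition \eqref{split} contradicts this convergence.

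\medskip
{\bf Step 3.} Let $D$ be the union of the sets $D_{m,c}$ over all $m\geq1$ and all rational $c>\nu(f)$. Let $K$ be the pointwise closure of $\{f(x,\cdot):x\in D\}$, which is compact. By Step 2, the closed sets $\{u\in K:u(y)\leq c\}$, for $y\in Y$ and rational $c>\nu(f)$, have the finite intersection property. Hence some $u\in K$ satisfies $u\leq\nu(f)$ on $Y$. By Lemma \ref{ros}, $u$ is the pointwise limit of a sequence $f(x_n,\cdot)$. In view of \eqref{nets}, this sequence satisfies $A_1)$.
\end{proof}

For mixed strategies we obtain a sequential counterpart of \cite[Lemma 1]{Ba}.

\begin{corollary}\label{mixed}
Let $X,Y$ be analytic spaces and let $f$ be a bounded Borel function with no hiding set. Then there is a sequence $(p_n)$ in $\Delta(X)$ such that
\[
\sup_{y\in Y}\limsup_nf(p_n,y)=\sup_{q\in\Delta(Y)}\inf_{x\in X}f(x,q).
\]
\end{corollary}

\begin{proof}
Parametrize $\Delta(X)$ by the analytic space $\widehat X=\bigsqcup_n\big(\Delta(\{1,\dots,n\})\times X^n\big)$. The function $\widehat f((\lambda,\mathbf x),y)=\sum_i\lambda_if(x_i,y)$ is bounded and Borel. Condition $(b)$ of Proposition \ref{discrete} passes from $f$ to $\widehat f$ by averaging, so $\widehat f$ has no hiding set. By \eqref{finite}, $\nu(\widehat f)=\sup_q\inf_xf(x,q)$. Now apply Theorem \ref{alt} to $\widehat f$.
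\end{proof}

\section{Minimax theorems}\label{S4}

We first prove the minimax inequality, and then examine how far its assumptions are needed.

\subsection{Minimax theorem and sequential Simons inequality}

The sets $X$ and $Y$ are again arbitrary. Only the part of $f$ on which the Simons inequality is tested has to be measurable.

\begin{definition}\label{deftest}
A nonempty set $B\subset Y$ is a test set for $f$ if there is a nonempty set $X_0\subset X$ such that

$(i)$ $\inf_{x\in X_0}\max_{y\in F}f(x,y)=\inf_{x\in X}\max_{y\in F}f(x,y)$ for every $F\subset B$;

$(ii)$ for some topologies making $X_0$ and $B$ analytic spaces, $f|_{X_0\times B}$ is Borel and has no hiding set.
\end{definition}

\begin{proposition}\label{tests}
A nonempty set $B\subset Y$ is a test set in each of the following cases.

$(a)$ $B$ is countable.

$(b)$ $B$ is an analytic space, each $f(x,\cdot)|_B$ is upper semicontinuous, and $f|_{X\times B}$ has no hiding set.

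$(c)$ $X$ and $B$ are analytic spaces, and $f|_{X\times B}$ is Borel and has no hiding set.
\end{proposition}

\begin{proof}
In case $(c)$, take $X_0=X$. Case $(a)$ is case $(b)$ for the discrete topology. In case $(b)$, fix $m\geq1$ and a rational number $r$. The sets $\{\mathbf y\in B^m:\max_if(x,y_i)<r\}$, $x\in X$, are open in a second countable space, so countably many of them have the same union. Let $X_0$ collect the corresponding points $x$, for all $m$ and $r$. Then $X_0$ is countable and satisfies $(i)$. With the discrete topology it also satisfies $(ii)$.
\end{proof}

\begin{theorem}\label{main}
Let $X,Y$ be nonempty sets and let $f,g:X\times Y\to\R$. Assume that

$(i)$ $f$ is finitely infsup-convex on $X$ (for instance, $t$-convexlike on $X$ for some $t\in(0,1)$);

$(ii)$ there is a test set $B\subset Y$ such that, for every sequence $(x_n)$ in $X$,
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq\sup_{y\in B}\limsup_nf(x_n,y);
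\]

$(iii)$ $g$ is supinf-concave on $Y$;

$(iv)$ $f\leq g$.

\noindent Then
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq\sup_{y\in Y}\inf_{x\in X}g(x,y).
\]
\end{theorem}

\begin{proof}
Let $X_0$ be as in Definition \ref{deftest}. Theorem \ref{alt}, applied to $f|_{X_0\times B}$, gives a sequence $(x_n)$ with
\[
\sup_{y\in B}\limsup_nf(x_n,y)=\sup_{F\subset B}\inf_{x\in X}\max_{y\in F}f(x,y).
\]
For each $F\subset B$, by $(i)$, \eqref{finite}, $(iv)$ and $(iii)$,
\[
\inf_{x\in X}\max_{y\in F}f(x,y)=\sup_{q\in\Delta(F)}\inf_{x\in X}f(x,q)\leq\sup_{q\in\Delta(Y)}\inf_{x\in X}g(x,q)=\sup_{y\in Y}\inf_{x\in X}g(x,y).
\]
It remains to apply $(ii)$ to the sequence $(x_n)$.
\end{proof}

\begin{remark}\label{recover}
The results of \cite{Ba} quoted in the introduction correspond to countable test sets.

Suppose first that $(\bullet\bullet)$ holds for all nets. By \eqref{nets}, there are finite sets $F_k$ such that $\inf_x\max_{y\in F_k}f(x,y)$ tends to $\inf\sup f$. Then $(ii)$ holds with $B=\bigcup_kF_k$. This gives \cite[Theorem 2]{Ba}, without its boundedness assumption.

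Suppose next that $E_f$ is separable and that the sequential Simons inequality holds. Choose a countable $B$ such that $\{f(\cdot,y):y\in B\}$ is norm dense in $\{f(\cdot,y):y\in Y\}$. For every sequence $(x_n)$, the suprema of $\limsup_nf(x_n,y)$ over $B$ and over $Y$ agree, so $(ii)$ holds again.
\end{remark}

Taking $B=Y$, we can add the sequential inequality to the equivalence of \cite[Corollary 1]{Ba}.

\begin{corollary}\label{equiv}
Let $f$ be finitely infsup-convex on $X$ and supinf-concave on $Y$. Suppose that $Y$ is a test set. This is the case, in particular, if $X,Y$ are analytic spaces and $f$ is a Borel function satisfying $(i)$ or $(ii)$ of Proposition \ref{suff}. Then the following assertions are equivalent.

$(a)$ The inequality $(\bullet\bullet)$ holds for all sequences.

$(b)$ The inequality $(\bullet\bullet)$ holds for all nets.

$(c)$ $\inf_{x\in X}\sup_{y\in Y}f(x,y)=\sup_{y\in Y}\inf_{x\in X}f(x,y)$.
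\end{corollary}

\begin{proof}
Theorem \ref{main} gives $(a)\Rightarrow(c)$. The implications $(c)\Rightarrow(b)\Rightarrow(a)$ follow from \eqref{nets}, since $\sup\inf f\leq\nu(f)$.
\end{proof}

\subsection{Hiding sets are the exact obstruction}

We begin with the game that suggested the name.

\begin{example}\label{exhide}
Let $Y=[0,1]$ and $X=\bigsqcup_{n\geq1}[0,1]^n$. Put $f(x,y)=0$ if $y$ is a coordinate of $x$, and $f(x,y)=1$ otherwise. Thus one player hides at a point and the other inspects finitely many points.

The function $f$ is Borel, and concatenation shows that it is $t$-convexlike for every $t$. It is supinf-concave, because $\inf_xf(x,q)=0$ for all $q\in\Delta(Y)$. A sequence in $X$ inspects only countably many points, so $\sigma(f)=1=\inf\sup f$. Hence the sequential Simons inequality holds, although $\sup\inf f=0$. Every Cantor subset of $Y$ is a hiding set.

The same countability argument shows that $1-f$ has no hiding set. Yet it shatters every finite set, so $E_{1-f}$ contains $\ell^1(\cc)$. The absence of hiding sets is therefore strictly weaker than the conditions of Proposition \ref{suff}.
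\end{example}

A function with a hiding set may satisfy the minimax equality for unrelated reasons, for example because some strategy dominates all the others. As in \cite{HLM,Ho}, a converse must therefore involve subgames.

\begin{theorem}\label{exact}
Let $X,Y$ be analytic spaces and let $f:X\times Y\to\R$ be bounded and Borel. The following assertions are equivalent, where $X'\subset X$ and $Y'\subset Y$ range over the nonempty analytic subsets.

$(a)$ The function $f$ has no hiding set.

$(b)$ For all $X'$ and $Y'$, we have $\sigma(f|_{X'\times Y'})=\nu(f|_{X'\times Y'})$.

$(c)$ For all $X'$, $Y'$ and $c\in\R$, the following holds. Add to $X'$ a point $*$ with $f(*,\cdot)=c$. If the bi-affine function $f(p,q)$ on $\Delta(X'\cup\{*\})\times\Delta(Y')$ satisfies the sequential Simons inequality, then it satisfies the minimax equality.
\end{theorem}

\begin{proof}
Assume $(a)$. No restriction of $f$ has a hiding set, so Theorem \ref{alt} gives $(b)$. Adding a constant function preserves condition $(b)$ of Proposition \ref{discrete}. Hence Corollary \ref{mixed} applies on $(X'\cup\{*\})\times Y'$. It gives a sequence $(p_n)$ with
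\[
\sup_{q\in\Delta(Y')}\limsup_nf(p_n,q)\leq\sup_{y\in Y'}\limsup_nf(p_n,y)=\sup_q\inf_pf(p,q).
\]
This proves $(c)$.

Conversely, let $C$ be a hiding set at levels $a<b$. Choose $c\in(a,b)$ and an atomless probability $\mu$ on $C$. Put
\[
Y'=C,\qquad X'=\Big\{x\in X:\int f(x,y)\,d\mu(y)\geq c\Big\}.
\]
The set $X'$ is Borel in $X$. Given $F\subset C$, Fatou's lemma shows that the sequence $(x_j)$ of Definition \ref{defhide} eventually lies in $X'$. Hence $X'\neq\emptyset$ and $\nu(f|_{X'\times C})\leq a$. For the same reason, $\sup_q\inf_pf(p,q)\leq a$ in the setting of $(c)$.

On the other hand, for every sequence $(p_n)$ in $\Delta(X'\cup\{*\})$, Fatou's lemma gives
\[
\sup_{y\in C}\limsup_nf(p_n,y)\geq\int\limsup_nf(p_n,\cdot)\,d\mu\geq\limsup_n\int f(p_n,\cdot)\,d\mu\geq c .
\]
In particular $\sigma(f|_{X'\times C})\geq c$, so $(b)$ fails. Since $f(*,\cdot)=c$, the same estimate shows that $\inf_p\sup_qf(p,q)=c$ and that the sequential Simons inequality holds for the bi-affine function. So $(c)$ fails as well.
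\end{proof}

The regularity assumptions in Theorem \ref{alt} and Corollary \ref{equiv} are also needed.

\begin{example}\label{exomega}
Let $X=Y=T$, and let $\rho:T\to\omega_1$ have unbounded range. Put $f(x,y)=1$ if $\rho(x)<\rho(y)$, and $f(x,y)=0$ otherwise. Choosing the point of larger rank shows that $f$ is $t$-convexlike on $X$ for every $t$. We have $\inf_xf(x,q)=0$ for all $q\in\Delta(Y)$, so $f$ is supinf-concave on $Y$. Countable sets have bounded rank, and therefore
\[
\sigma(f)=\inf\sup f=1,\qquad \nu(f)=\sup\inf f=0 .
\]
The sets $\{y:f(x,y)=0\}$ are nested. Hence no pair is shattered, and there is no hiding set for any topology. We use this in two ways.

$(1)$ Let $T$ be the compact metrizable space of linear orders on $\N$, and let $\rho(x)$ be the order type of the largest well-ordered initial segment of $x$. The sets $\{\rho\geq\alpha\}$ are Borel, so $f$ is Borel in each variable separately. Thus joint measurability cannot be weakened to separate measurability.

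$(2)$ Let $T\subset\cN$ be a chain of type $\omega_1$ for eventual strict domination, and let $\rho(x)$ be the position of $x$ in the chain. Then $f$ is the restriction of a Borel function on $\cN^2$. Thus analytic spaces cannot be replaced by separable metrizable spaces.
\end{example}

\section{Applications to best replies and pointwise limits}\label{S5}

We use the Simons inequality in its classical form.

\medskip
\noindent{\bf Fact 4} (Simons \cite{Si72}). Let $(\phi_n)$ be a uniformly bounded sequence of real functions on a set $Y$. Suppose that $\sum_n\lambda_n\phi_n$ attains its supremum on $Y$ whenever $\lambda_n\geq0$ and $\sum_n\lambda_n=1$. Then
\[
\inf_{\phi\in\mathrm{conv}\{\phi_n:n\in\N\}}\ \sup_{y\in Y}\phi(y)\leq\sup_{y\in Y}\limsup_n\phi_n(y).
\]

\begin{corollary}\label{reply}
Let $X,Y$ be analytic spaces and let $f$ be a bounded Borel function with no hiding set. Suppose that $\sum_xp(x)f(x,\cdot)$ attains its supremum on $Y$ for every countably supported probability $p$ on $X$. Then
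\[
\inf_{p\in\Delta(X)}\sup_{y\in Y}f(p,y)=\sup_{q\in\Delta(Y)}\inf_{x\in X}f(x,q).
\]
If, in addition, $f$ is infsup-convex on $X$, then $(\bullet)$ holds for every $g\geq f$ that is supinf-concave on $Y$.
\end{corollary}

\begin{proof}
Apply Fact 4 to $\phi_n=f(p_n,\cdot)$, where $(p_n)$ is given by Corollary \ref{mixed}. This yields the inequality $\leq$, and the opposite inequality always holds. The last assertion follows from Definition \ref{defconv}.
\end{proof}

For example, a bounded semialgebraic game has a value in finitely supported strategies as soon as the maximizing player has a best reply to each countably supported strategy. No compactness or semicontinuity is assumed, and the separability and homogeneity assumptions of \cite[Corollary 3]{Ba} do not appear. Best replies exist in Examples \ref{exhide} and \ref{exomega}, so the assumptions on hiding sets, joint measurability and analyticity cannot be dropped.

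Our last result extends the sequential approximation of Lemma \ref{ros} to families that need not be pointwise separable, provided the limit is Borel.

\begin{corollary}\label{limits}
Let $X,Y$ be analytic spaces, and let $f$ be a Borel function such that neither $f$ nor $-f$ has a hiding set. Then every Borel function $u:Y\to\R$ in the pointwise closure of $\{f(x,\cdot):x\in X\}$ is the pointwise limit of a sequence $f(x_n,\cdot)$.
\end{corollary}

\begin{proof}
On $X\times(Y\times\{-1,1\})$, put $\widetilde f(x,(y,s))=s(f(x,y)-u(y))$. This function is Borel and $\nu(\widetilde f)\leq0$.

Suppose that $\widetilde f$ has a hiding set at levels $a<b$. This set has an uncountable Borel subset, and hence a Cantor subset, on which $s$ is constant and $r\leq su(y)\leq r+\frac{b-a}2$ for some $r$. The projection of this Cantor set to $Y$ is a hiding set for $sf$ at levels $r+\frac{a+b}2<r+b$, contrary to the hypothesis.

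Theorem \ref{alt} therefore gives a sequence $(x_n)$ with $\limsup_ns(f(x_n,y)-u(y))\leq0$ for all $y\in Y$ and both signs $s$. This means that $f(x_n,\cdot)\to u$ pointwise.
\end{proof}

\end{document}
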